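# The Thompson Contraction Factor of the Proximal Recursion Is Optimal Among Randomized Kernel-Product Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caluya and Halder propagate Fokker–Planck densities on weighted point clouds by solving one entropic proximal problem per time step. Each iteration of their solver uses two products with a Gaussian kernel matrix and contracts the Thompson metric by $r=1/(1+\beta\epsilon/h)$. Here $h$ is the time step, $\epsilon$ the regularization and $\beta$ the inverse temperature. We prove that no algorithm that sees the kernel only through matrix–vector products does better in the worst case, even if it is randomized, adaptive and uses exact real arithmetic. When the cloud size and the dimension are unrestricted, the best error guarantee after $q$ products, from initial error $R$, is exactly $r^{\lfloor q/2\rfloor}R$. Up to an additive term $6h\log N/(\beta\epsilon)$, the lower bound already holds for $N=O(q^4\log q)$ points in dimension $2N$, with strongly nonuniform weights. In total variation acceleration is possible, and for unrestricted size and dimension we show that the Chebyshev factor is the best asymptotic rate.

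## I. Introduction

The Fokker–Planck equation with gradient drift is the Wasserstein gradient flow of a free energy [2], so it can be integrated by a sequence of proximal steps. Caluya and Halder [1] carry out these steps on scattered point clouds. After entropic regularization, as in [3], [4], one step reduces to finding the fixed point of

$$\theta(z):=\Big(\xi\oslash\Gamma^{\top}\big(\varrho\oslash\Gamma z\big)\Big)^{r},\qquad r:=\frac{\kappa}{1+\kappa},\qquad \kappa:=\frac{h}{\beta\epsilon}.\tag{1}$$

Here $\varrho$ holds the current weights, $\xi$ encodes the potential, and $\Gamma$ is the Gaussian kernel between two consecutive clouds. Their algorithm ProxRecur iterates $\theta$. The proof of their convergence result [1, Theorem 2] identifies $r$ as a contraction factor in the Thompson metric, for every cloud size, dimension and choice of weights. This contraction mechanism appeared earlier for unbalanced transport [5].

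For large $\kappa$, each digit of accuracy then costs on the order of $\kappa$ products with $\Gamma$ or $\Gamma^\top$. This regime matters, since the convergence theorem of [6] for the continuum entropic scheme takes $\kappa\to\infty$. A linear analogy suggests that the cost can be lowered: for positive definite systems with condition number $\kappa$, Chebyshev extrapolation replaces $\kappa$ by $\sqrt\kappa$ [7]. Over-relaxation and momentum give such local gains for Sinkhorn iterations [8], [9]. We ask whether any use of the same products can improve the guarantee in [1].

The lower bounds known to us do not answer this. Those for matrix scaling concern the Sinkhorn iteration itself [10], methods with bounded updates [11], or queries to single entries [12]. The sup-norm bound of [13] for value iteration restricts the iterates to a linear span. For linear systems there are bounds against all randomized matrix–vector algorithms [14], [15], but their hard matrices have entries of both signs. Positivity changes the problem. The linearization of (1) is of graph Laplacian type, and a randomized algorithm can learn a preconditioner for such a matrix from a number of products polylogarithmic in its size and conditioning [16].

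In this paper, we prove three results against all randomized algorithms with product access to $\Gamma$.

- **Theorem 1.** On clouds of size polynomial in the number of products, the guarantee of ProxRecur is optimal up to an additive term $6\kappa\log N$.
- **Theorem 2.** On clouds of unrestricted size, it is exactly optimal, for every number of products and every initial error.
- **Theorem 3.** On clouds of unrestricted size, the best asymptotic factor per pair of products in total variation is $(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$.

The hard clouds lie in dimension $2N$, carry weights of very different sizes, and are not generated by an Euler–Maruyama step. The convergence theorem of [1] covers all of them. We make no claim about fixed low dimension, or about algorithms that read the coordinates or the kernel entries.

Our constructions release information one layer at a time, as in oracle complexity [17] and pointer chasing [18]. We also borrow Gaussian conditioning for adaptive products [19], the idea of bounding the information in each linear measurement [20], and random graph coverings [21]. The new task is to hide a chain inside a *positive* matrix without weakening the signal that travels along it.

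## II. Preliminaries

**Definition 1.** The *Thompson metric* on positive vectors is $d_{\rm T}(z,z'):=\|\log z-\log z'\|_\infty$.

**Definition 2.** For $s,s'\in\{\pm1\}^V$, let $d_{\rm H}(s,s')$ be the fraction of coordinates where they differ. For laws $P,P'$ on $\{\pm1\}^V$, let $\bar d(P,P')$ be the minimum of $\mathbb E\,d_{\rm H}$ over their couplings.

With $U$ the uniform law, Marton's inequality [22] states that

$$\bar d(P,U)\le\sqrt{D_{\rm KL}(P\|U)/(2|V|)}.\tag{2}$$

The next fact is standard. It follows by induction on $\ell$, because orthogonal components of a standard Gaussian vector are independent.

**Proposition 1.** Let $X=\mu+g$, where $g$ is a standard Gaussian vector independent of $\mu$. Let $P_1,P_2,\dots$ be orthogonal projectors onto increasing subspaces, with $P_\ell$ determined by $P_1X,\dots,P_{\ell-1}X$. Given $\mu$ and $P_1X,\dots,P_\ell X$, the vector $(I-P_\ell)g$ is standard Gaussian on the kernel of $P_\ell$.

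*Notations.* Logarithms are natural. Powers, logarithms and inequalities act entrywise, as do the product $\odot$ and the quotient $\oslash$, except that an integer power of a linear operator or of a map means composition. We write $[m]=\{1,\dots,m\}$, $H(\cdot)$ for Shannon entropy, and $I(\cdot\,;\cdot)$ for mutual information. Constants in $O(\cdot)$ are absolute.

## III. The Proximal Update in Product Form

Fix $h,\beta,\epsilon>0$. An *instance* consists of two clouds $\{x_i\}_{i=1}^N$ and $\{x'_j\}_{j=1}^N$ in $\mathbb R^n$, a positive probability vector $\varrho$, and potential values $\psi\in\mathbb R^N$. With $C_{ij}=\|x_i-x_j'\|^2$, the proximal update is

$$\varrho^+:=\arg\min_{\varrho'}\ \min_{M\ge0,\ M\mathbf 1=\varrho,\ M^\top\mathbf 1=\varrho'}\ \tfrac12\langle C,M\rangle+\epsilon\langle M,\log M\rangle+h\langle\psi+\beta^{-1}\log\varrho',\varrho'\rangle .$$

Put $\Gamma=\exp(-C/2\epsilon)$ and $\xi=\exp(-\beta\psi-\mathbf 1)$. By [1, Theorem 1],

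$$\varrho^+=\xi\odot(z^\star)^{-1/\kappa},$$

where $z^\star$ is the fixed point of (1). Adding a constant to $\psi$ only rescales $z^\star$ by a known factor, so the convention $\psi>0$ of [1] is no restriction.

The map $\theta$ preserves order and is homogeneous of degree $r$. Hence

$$d_{\rm T}(\theta(z),\theta(z'))\le r\,d_{\rm T}(z,z'),\qquad d_{\rm T}(z,z^\star)\le(1+\kappa)\,d_{\rm T}(z,\theta(z)).\tag{3}$$

**Definition 3.** A *$q$-product algorithm* receives $h,\beta,\epsilon,\varrho,\xi$ and a guess $z^0>0$. It requests at most $q$ products $\Gamma v$ or $\Gamma^\top v$, with arbitrary real vectors $v$. It then returns $\hat z>0$, or equivalently the weights $\hat\varrho=\xi\odot\hat z^{-1/\kappa}$. Each request, and the output, may be any measurable function of the data, the earlier answers and a random seed.

Let $E_{\rm T}(q,R)$ be the infimum of those $\delta$ for which some $q$-product algorithm achieves $d_{\rm T}(\hat z,z^\star)\le\delta$ with probability at least $1/2$, for all $N,n$ and all instances and guesses with $d_{\rm T}(z^0,z^\star)\le R$. Define $E_1(q,R)$ in the same way for the error $\|\hat\varrho-\varrho^+\|_1$.

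Since $d_{\rm T}(\hat\varrho,\varrho^+)=d_{\rm T}(\hat z,z^\star)/\kappa$, the Thompson error measures the worst relative error among the updated weights. By (3), ProxRecur gives

$$E_{\rm T}(q,R)\le r^{\lfloor q/2\rfloor}R.\tag{4}$$

The following lemma lets us work with arbitrary positive matrices.

**Lemma 1.** Consider a family of $N'\times N$ matrices $G$, where $N'\le N$, with entries in a fixed compact subset of $(0,\infty)$. For any positive $\varrho,\xi$, the map (1) formed with $G$ is also the map of an instance with $N$ points per cloud in $\mathbb R^{2N}$. A product with the kernel of this instance, or with its transpose, can be simulated by one product with $G$ or $G^\top$.

*Proof.* The map (1) is unchanged if we split a row into identical copies that share its weight, multiply $\varrho$ and $\xi$ by a common constant, or multiply $G$ by a constant. So we may assume $N'=N$ and $\mathbf 1^\top\varrho=1$. For a large $c$, common to the whole family,

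$$\begin{pmatrix}cI&\epsilon\log G\\ \epsilon(\log G)^\top&cI\end{pmatrix}$$

is positive definite. It is therefore the Gram matrix of points $x_i,x'_j\in\mathbb R^{2N}$. These satisfy $\|x_i-x_j'\|^2=2c-2\epsilon\log G_{ij}$, so $\Gamma=e^{-c/\epsilon}G$. ∎

Both of our constructions use disjoint *layers* $V_t$ and *blocks* $B_t\in\mathbb R^{V_t\times V_{t-1}}$. The *layered matrix* with coefficients $c_t$ has the odd layers as rows and the even layers as columns. Its entry joining $i\in V_t$ to $i'\in V_{t-1}$ is $c_tB_t(i,i')$, and its other entries vanish.

A *round* consists of one product with $B_t$ or $B_t^\top$ for every $t$, with all vectors chosen before any of the answers is seen. One round simulates one product with the layered matrix or its transpose. This remains true if a known constant is added to every entry.

Our blocks are random, and they define a valid instance on an event that we call *regular*. We extend the algorithm arbitrarily to the other outcomes. Suppose that the regular event has probability at least $1/2$, and that for each seed the event "regular and successful" has probability at most $1/20$. By averaging, there is then a valid instance on which the algorithm succeeds with probability at most $1/10$. It therefore suffices to analyze deterministic procedures.

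## IV. Main Results

### A. Point Clouds of Polynomial Size

In the first construction, each block is a noisy all-ones matrix with a single nearly vanishing entry. The row of that entry is the column of the corresponding entry in the next block.

Let the layers be copies of $[m]$, and fix $a>0$ and $\Lambda\ge1$. Draw $i_0,\dots,i_T$ independently and uniformly from $[m]$. For $1\le t\le T$ let

$$B_t=\mathbf 1\mathbf 1^\top+X_t/\Lambda,$$

where the $X_t$ are independent standard Gaussian $m\times m$ matrices, conditioned on

$$\tfrac12e^{-2a}\le B_t(i_t,i_{t-1})\le e^{-2a}.\tag{5}$$

**Lemma 2.** Let $\Lambda^2T\le m$. A deterministic procedure that knows $i_0$ and uses $T-1$ rounds outputs $i_T$ with probability at most $1/m+5\Lambda T\sqrt{T/m}$.

*Proof.* Let $Q_t$ be the law under which (5) is imposed only on blocks $1,\dots,t$. Let $\mathcal T_\ell$ consist of $i_0$ and the answers of the first $\ell$ rounds. Let $\delta_t$ be the total variation distance between the laws, under $Q_{t-1}$ and $Q_t$, of

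$$Z_t:=\big(\mathcal T_{t-1},\ (i_0,\dots,i_T),\ (X_{t'})_{t'\ne t}\big).$$

Then $\delta_1=0$. Fix $t\ge2$ and put $e=(i_t,i_{t-1})$. The law $Q_t$ is $Q_{t-1}$ conditioned on $X_t(e)$ lying in a fixed interval $\mathcal I\subset[-\Lambda,0]$. So the likelihood ratio of $Z_t$ is

$$W=\frac{Q_{t-1}(X_t(e)\in\mathcal I\mid Z_t)}{Q_{t-1}(X_t(e)\in\mathcal I)}.$$

The first $t-1$ rounds reveal $\mu:=PX_t$, where $P$ is an orthogonal projector on $\mathbb R^{m\times m}$ of rank at most $Tm$. Let $p_e$ be its diagonal entry at $e$. By Proposition 1, under $Q_{t-1}$ the law of $X_t(e)$ given $Z_t$ is $\mathcal N(\mu_e,1-p_e)$. If $p_e\le1/2$, the ratio of this density to the standard normal density at any $\chi\in\mathcal I$ is at least

$$\exp\Big(\tfrac12\chi^2-\tfrac12(1+2p_e)(\chi-\mu_e)^2\Big)\ge\exp\Big(-\Lambda|\mu_e|-\tfrac32\mu_e^2-2\Lambda^2p_e\Big).$$

Consequently

$$(1-W)_+\le\phi:=\min\big\{1,\ \Lambda|\mu_e|+\tfrac32\mu_e^2+2\Lambda^2p_e\big\}.$$

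This also holds when $p_e>1/2$, since then $\phi=1$. Thus $\delta_t\le\mathbb E_{Q_{t-1}}\phi$.

The requests of the first $t-1$ rounds, and hence $P$, are determined by $\mathcal T_{t-2}$. So $\phi$ is a function of $Z_{t-1}$, and

$$\delta_t\le\delta_{t-1}+\mathbb E_{Q_{t-2}}\phi .$$

Under $Q_{t-2}$, the position $e$ is uniform on $[m]^2$ and independent of $(P,X_t)$. Moreover $\operatorname{tr}P\le Tm$, and Proposition 1 gives $\mathbb E\|PX_t\|^2=\mathbb E\operatorname{tr}P$. Hence $\mathbb Ep_e$ and $\mathbb E\mu_e^2$ are at most $T/m$, and

$$\mathbb E_{Q_{t-2}}\phi\le\Lambda\sqrt{T/m}+\tfrac72\Lambda^2T/m\le5\Lambda\sqrt{T/m}.$$

It follows that $\delta_T\le5\Lambda T\sqrt{T/m}$. Under $Q_{T-1}$ the index $i_T$ is independent of $\mathcal T_{T-1}$, so it is guessed with probability $1/m$. ∎

**Theorem 1.** For every $q\ge0$ there is $N=O\big((q+2)^4\log(q+2)\big)$, depending only on $q$, with the following property. For all $\kappa,R>0$ and every $q$-product algorithm, there are an instance with $N$ points in $\mathbb R^{2N}$ and a guess with $d_{\rm T}(z^0,z^\star)\le R$ such that, with probability at least $9/10$,

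$$d_{\rm T}(\hat z,z^\star)\ge r^{\lfloor q/2\rfloor}R-6\kappa\log N .$$

*Proof.* Put $T=2\lfloor q/2\rfloor+2$, so that $q\le T-1$. Take $m=\lceil C_0T^3\log T\rceil$ and $\Lambda=5\sqrt{\log m}$. Call an outcome regular if all block entries other than those in (5) lie in $[1/2,3/2]$. This fails with probability at most $2Tm^2e^{-\Lambda^2/8}\le2T/m$. For a large absolute constant $C_0$, Lemma 2 applies, and both its bound and this probability are at most $1/20$.

Let $N=m(T/2+1)\ge2m$, and define $a$ by $ra=R-3\kappa\log 2m$. If $a\le0$, the claim is trivial.

*A signal that travels along the chain.* Call a positive vector $v$ on $V_t$ *$(\alpha,E)$-peaked* if $\log v$ is within $E$ of $\alpha$ at $i_t$, and within $E$ of $-\alpha$ elsewhere.

Suppose that $v$ on $V_{t-1}$ is $(\alpha,E)$-peaked, with $0\le\alpha\le a$. On a regular outcome, every row $i\ne i_t$ of $B_t$ sees the peak, while (5) suppresses it in row $i_t$:

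$$\tfrac12e^{\alpha-E}\le(B_tv)(i)\le\tfrac32m\,e^{\alpha+E},\qquad \tfrac12e^{-\alpha-E}\le(B_tv)(i_t)\le\tfrac32m\,e^{-\alpha+E}.$$

So $\mathbf 1\oslash B_tv$ is $(\alpha,E+\log2m)$-peaked.

Let $v_0$ be the $(a,0)$-peaked vector on $V_0$, and set

$$v_t=\mathbf 1\oslash B_tv_{t-1}\quad(t\text{ odd}),\qquad v_t=(\mathbf 1\oslash B_tv_{t-1})^r\quad(t\text{ even}).$$

Since $r(2\kappa+2)=2\kappa$, induction shows that $v_{2j}$ is $(r^ja,\,2\kappa\log2m)$-peaked.

*The instance.* Add a layer $V_{-1}$ and the block $B_0=I$. For $\gamma>0$, let $G$ be the $N\times N$ layered matrix with coefficients $\gamma^t$, with $\gamma^{T+1}$ added to every entry. Set

- $\varrho=1$ on $V_{-1}$, and $\varrho=\gamma^t$ on $V_t$ for odd $t\ge1$;
- $\xi=v_0^{1/\kappa}$ on $V_0$, and $\xi=\gamma^t$ on $V_t$ for even $t\ge2$.

Let $\tilde z=(v_0,v_2,\dots,v_T)$. As $\gamma\downarrow0$, the vector $\varrho\oslash G\tilde z$ tends to $(\mathbf 1\oslash v_0,v_1,v_3,\dots,v_{T-1})$, and therefore $\theta(\tilde z)\to\tilde z$. On $V_0$ this uses $r(1+1/\kappa)=1$. The convergence is uniform over regular outcomes, whose block entries range over a compact subset of $(0,\infty)$. By (3), we can fix $\gamma$ so that $d_{\rm T}(\tilde z,z^\star)\le\kappa\log2m$ on all of them. Lemma 1 turns these matrices into point clouds.

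*The error.* Let $z^0$ equal $v_0$ on $V_0$ and $1$ elsewhere. Then $d_{\rm T}(z^0,z^\star)\le ra+3\kappa\log2m=R$. The data $\varrho,\xi,z^0$ depend on the outcome only through $i_0$.

On $V_T$, the vector $\log z^\star$ is at least $\delta$ at $i_T$ and at most $-\delta$ elsewhere, where

$$\delta:=r^{T/2}a-3\kappa\log2m\ge r^{\lfloor q/2\rfloor}R-6\kappa\log N.$$

If $d_{\rm T}(\hat z,z^\star)<\delta$, then $i_T$ is the only index of $V_T$ at which $\hat z>1$. By Lemma 2, this has probability at most $1/20$. ∎

**Corollary 1.** For $\kappa\ge2$ there is $N=O(\kappa^4\log\kappa)$ such that every algorithm using at most $\kappa$ products fails as follows. On some instance with $N$ points, the weights of the guess are correct within a factor $N^{20}$, and with probability at least $9/10$ some output weight is wrong by a factor of at least $N^6$.

*Proof.* Take $q=\lfloor\kappa\rfloor$ and $R=20\kappa\log N$, and use $r^{\kappa/2}\ge e^{-1/2}>0.6$. ∎

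Thus there is no square-root acceleration in the Thompson metric, even if factors polylogarithmic in $N$ are allowed.

### B. Hiding a Path in a Random Forest

Theorem 1 says nothing about errors below $\kappa\log N$, because dense blocks blur small signals. To remove this loss, we let each vertex copy the signal of a single parent. The identity of that parent must then be hidden by noise of negligible mass.

Fix integers $T,D,k\ge2$ and numbers $\tau\in(0,1)$, $\Lambda>0$. Put $m=2^k$ and $K=m^D$. For $0\le t\le T$ let

$$V_t=([m]^D)^t\times[m],\qquad N_t=|V_t|.$$

A vertex is a pair $(w,j)$, where $w$ is a word of length $t$ over the alphabet $[m]^D$. We call $\{w\}\times[m]$ a *group*.

For each nonempty word, written $w\nu$ with last letter $\nu\in[m]^D$, draw an independent uniform permutation $\pi_{w\nu}$ of $[m]$. The *parent* of $i=(w\nu,j)\in V_t$ is

$$f_t(i)=(w,\pi_{w\nu}(j)).$$

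Every vertex of $V_{t-1}$ has exactly $K$ children. For $i=(w\nu,j)$ and $i'=(w,j')$, put

$$\sigma(i,i')=\tau\big(\#\{d:\nu_d=j'\}+m^{-2}\big)^{1/2},$$

and let $\sigma(i,i')=0$ when $i'$ lies in another group. With independent standard Gaussians $g_t(i,i')$, define

$$B_t(i,i')=\mathbb 1[f_t(i)=i']+\sigma(i,i')\big(\Lambda+g_t(i,i')\big).\tag{6}$$

Each row thus has one hidden parent, $D$ known noisy positions, and a weak noise floor. Finally, draw independent uniform signs $s_0\in\{\pm1\}^{V_0}$ and pass them down by $s_t=s_{t-1}\circ f_t$.

**Lemma 3.** If a deterministic procedure makes at most $T$ adaptive products with $B_t$ or $B_t^\top$, then

$$I(f_t;\text{answers})\le bN_t,\qquad b:=T^2\Big(\frac{3\log m}{D}+4\log\frac3\tau\Big).$$

*Proof.* Work in the Euclidean space indexed by the pairs with $\sigma(i,i')>0$. Put $X=\mu_f+g_t$, where $f=f_t$ and $\mu_f(i,i')=\mathbb 1[f(i)=i']/\sigma(i,i')$. The first $\ell$ answers are equivalent to the projection $P_\ell X$ onto a subspace $\mathcal L$ determined by the first $\ell$ requests. We fix these requests and cover the set of all possible vectors $P_\ell\mu_f$ by few balls.

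Let $\mathcal Z$ be the span of the vectors multiplied by $B_t$, so that $\dim\mathcal Z\le T$. There is an orthogonal decomposition

$$\mathcal L=\Big(\bigoplus_{i\in V_t}\mathcal L_i\Big)\oplus\mathcal L'.$$

Here $\mathcal L_i=\{\sigma(i,\cdot)\odot v:v\in\mathcal Z\}$ is supported in row $i$. The remainder $\mathcal L'$ comes from the products with $B_t^\top$, so $\dim\mathcal L'\le TN_{t-1}=TN_t/K$.

Call $i=(w\nu,j)$ *masked* if

$$v(f(i))^2\le\sum_{d=1}^Dv(w,\nu_d)^2\qquad\text{for all }v\in\mathcal Z.$$

The inner product of $\mu_f$ with $\sigma(i,\cdot)\odot v$ is $v(f(i))$. So for masked $i$, the projection of $\mu_f$ on $\mathcal L_i$ has norm at most $1/\tau$.

We claim that, for every $f$, at most $2TN_t/D$ rows are unmasked. As $i$ runs over the children of the group $w$, the tuple $(\pi_{w\nu}(j),\nu_1,\dots,\nu_D)$ runs over $[m]^{D+1}$ exactly once. For each tuple $(j_0,\dots,j_D)$, the vectors $(v(w,j_d))_{d=0}^D$ with $v\in\mathcal Z$ form a subspace of $\mathbb R^{D+1}$, whose orthogonal projector has trace at most $T$. By symmetry, the zeroth diagonal entry of this projector has average at most $T/(D+1)$ over all tuples. If that entry is at most $1/2$, the row is masked. Markov's inequality proves the claim.

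We can now specify $P_\ell\mu_f$ within squared distance $2N_t$ by giving:

1. the set of unmasked rows and their parents, with at most $2^{N_t}m^{2TN_t/D}$ choices;
2. for each masked row, a point of a $1$-net of the ball of radius $1/\tau$ in $\mathcal L_i$, with at most $(3/\tau)^{TN_t}$ choices in total;
3. a point of a $\sqrt{N_t}$-net of the ball of radius $\sqrt{N_t}\,m/\tau\ge\|\mu_f\|$ in $\mathcal L'$, with at most $(3m/\tau)^{TN_t/K}$ choices.

Condition on the earlier answers. The $\ell$th answer is equivalent to $(P_\ell-P_{\ell-1})X$. By Proposition 1, given $f$ this vector is Gaussian with identity covariance on the range of $P_\ell-P_{\ell-1}$. Its divergence from the Gaussian whose mean is computed from the description above is at most $N_t$. The answer therefore carries information at most $N_t$ plus the logarithm of the number of descriptions. Since $K\ge D$, this is at most

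$$N_t\Big(2+\frac{3T}{D}\log m+2T\log\frac3\tau\Big)\le\frac{bN_t}{T}.$$

The chain rule completes the proof. ∎

Identifying a parent takes about $\log m$ nats, and $b$ can be made a small fraction of this. The next lemma deduces that the signs can be learned at a speed of only one layer per round.

**Lemma 4.** Let $\eta=\sqrt{(b+2)/(2k)}$ and $1\le t\le T$. If a deterministic procedure knows $s_0$, uses at most $t-1$ rounds, and outputs $\hat s\in\{\pm1\}^{V_t}$, then

$$\mathbb P\big(d_{\rm H}(\hat s,s_t)\le1/4\big)\le8T\eta+16/m.$$

*Proof.* Put $Y_0=s_0$ and $Y_t=(f_t,g_t)$. Let $\mathcal F_0$ be trivial. For $t\geq1$, let $\mathcal F_t$ be generated by $Y_0,\dots,Y_{t-1}$ and the answers of the first $t-1$ rounds. We show that

$$\varepsilon_t:=\mathbb E\,\bar d\big(\mathrm{Law}(s_t\mid\mathcal F_t),U\big)$$

satisfies $\varepsilon_t\le\varepsilon_{t-1}+\eta$. Clearly $\varepsilon_0=0$.

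Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and the answers of round $t-1$ from blocks $t,\dots,T$. For $t=1$ let it be trivial. The requests of round $t-1$ are $\mathcal F_{t-1}$-measurable, so $\mathcal F_t$ is generated by $\mathcal G$ and $Y_{t-1}$.

The variables $Y_0,\dots,Y_T$ are independent, and each revealed item is a function of one of them and of earlier items. Revealing such an item preserves conditional independence and leaves the conditional laws of the other variables unchanged. Hence, given $\mathcal G$, the map $f_t$ is independent of $Y_{t-1}$, and $s_{t-1}$ has the same law as it has given $\mathcal F_{t-1}$.

Let $F$ be the law of $f_t$ given $\mathcal G$, and let $F_s$ be the law of $s\circ f$ for $f\sim F$. Then $\mathrm{Law}(s_t\mid\mathcal F_t)=F_{s_{t-1}}$. All vertices have equally many children, so $\bar d(F_s,F_{s'})\le d_{\rm H}(s,s')$. Therefore

$$\varepsilon_t\le\varepsilon_{t-1}+\mathbb E\,\mathbb E_{s\sim U}\,\bar d(F_s,U).\tag{7}$$

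To bound the last term, fix $F$ and draw independent uniform sign vectors $s^1,\dots,s^k$. View them as a map $S:V_{t-1}\to\{\pm1\}^k$. Each vertex shares its $S$-value with, on average, $1+(m-1)2^{-k}\le2$ vertices of its group, itself included. The group of $f(i)$ is known, so Jensen's inequality gives

$$\mathbb E_S\,H\big(f(i)\mid S(f(i))\big)\le\log2,$$

where the entropy is taken over $f\sim F$ with $S$ fixed. By subadditivity of entropy,

$$k\,\mathbb E_sH(F_s)\ge\mathbb E_SH(S\circ f)\ge H(F)-N_t\log2 .$$

Now $H(f_t)=(N_t/m)\log m!\ge N_t(\log m-1)$. Lemma 3, applied conditionally on all $Y_{t'}$ with $t'\ne t$, gives $I(f_t;\mathcal G)\le bN_t$. Hence $\mathbb EH(F)\ge N_t(\log m-1-b)$. Since $\log m=k\log 2$ and $D_{\rm KL}(F_s\|U)=N_t\log2-H(F_s)$, we obtain

$$\mathbb E\,\mathbb E_sD_{\rm KL}(F_s\|U)\le N_t(b+2)/k.$$

By (2) and Jensen's inequality, the last term of (7) is at most $\eta$.

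We can thus couple $s_t$ with a uniform $\tilde s$, independent of $\mathcal F_t$ and hence of $\hat s$, so that $\mathbb E\,d_{\rm H}(s_t,\tilde s)\le T\eta$. If $d_{\rm H}(\hat s,s_t)\le1/4$, then $d_{\rm H}(s_t,\tilde s)\ge1/8$ or $d_{\rm H}(\hat s,\tilde s)\le3/8$. The inequalities of Markov and Chebyshev bound these two probabilities by $8T\eta$ and $16/N_t$. ∎

*Choice of parameters.* Given $\zeta\in(0,1)$, take

$$D=\lceil C_1T^4\rceil,\quad k=\lceil C_2T^4\log(2T/\zeta)\rceil,\quad \Lambda^2=2(DT+3)\log m,\quad \tau=\frac{\zeta}{4\Lambda(D+1)}.\tag{8}$$

Then $T^2\eta^2=O\big(T^4/D+T^4\log(DTk/\zeta)/k\big)$. Choosing the absolute constant $C_1$ large, and then $C_2$ large, makes the bound of Lemma 4 at most $1/20$. The logarithm of the number of vertices is $O(DTk)=O(T^9\log(2T/\zeta))$.

Call an outcome regular if $|g_t(i,i')|\le\Lambda$ wherever $\sigma(i,i')>0$. At most $2m^{DT+2}$ Gaussians are involved, so this fails with probability at most $4/m$.

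The first term of (6) has row sums $1$ and column sums $K$. The row and column sums of $\sigma$ are at most $\tau(D+1)$ and $\tau(D+1)K$. On a regular outcome, the noise term of (6) is therefore nonnegative, and it raises each row and column sum by a fraction at most $\zeta/2$.

### C. Exact Optimality in the Thompson Metric

Without noise, the forest behaves like a path. For $a>0$, $\gamma\in(0,1]$ and $L\ge2$, set $p_0=e^a$ and consider

$$p_j=\Big(\frac1{p_{j-1}+\gamma p_j}+\frac{\gamma}{p_j+\gamma p_{j+1}}\Big)^{-r}\quad(1\le j<L),\qquad p_L=\Big(\frac{1+\gamma}{p_{L-1}+\gamma p_L}\Big)^{-r}.\tag{9}$$

The right-hand side defines an order-preserving $r$-contraction $\Phi$ of $(p_1,\dots,p_L)$ in the metric $d_{\rm T}$. It maps $[1,e^a]^L$ into $[1,e^{ra}]^L$. So (9) has a unique solution, and $u_j:=\log p_j$ lies in $[0,ra]$ for $j\ge1$.

**Proposition 2.** Let $J=\lfloor q/2\rfloor+1$, $L=J+1$, $T=2L$ and $\Delta>0$. For every $q$-product algorithm there are an instance and a guess with the following properties.

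1. $d_{\rm T}(z^0,z^\star)\le ra/2+\Delta$, and $\log N=O\big(T^{10}[a+\log(2+\kappa/\Delta)]\big)$.
2. With probability at least $9/10$, at least a quarter of the indices $i\in V_{2J}$ satisfy $|\log\hat z_i-\log z_i^\star|\ge u_J/2-\Delta$.
3. On $V_{2J}$ we have $\log z^\star\le u_J+\Delta$. If $\gamma=1$, we also have $\xi=1/(LN_{2J})$ there.

*Proof.* Use (8) with $\zeta=\min\{1/2,\Delta e^{-a}/\kappa\}$. Put $\omega_t=\gamma^t/(\gamma+\dots+\gamma^T)$ for $1\le t\le T$, and $\omega_{T+1}=0$.

Let $G^0$ be the layered matrix with coefficients $\omega_t/N_t$ and the noiseless blocks $\mathbb 1[f_t(i)=i']$. Let $G$ be the layered matrix with the same coefficients and the blocks (6), with a small known positive constant added to every entry. For a small enough constant, every regular outcome satisfies

$$G>G^0,\qquad (G-G^0)\mathbf 1\le\zeta G^0\mathbf 1,\qquad (G-G^0)^\top\mathbf 1\le\zeta(G^0)^\top\mathbf 1.\tag{10}$$

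There are fewer rows than columns, so Lemma 1 applies.

For $t\ge1$, give each vertex of $V_t$ the weight $(\omega_t+\omega_{t+1})/N_t$. These weights define $\varrho$ on the odd layers, where they sum to $1$, and they define $\xi$ on the even layers other than $V_0$.

On $V_{2j}$, let $\tilde z$ equal $p_j$ at vertices of sign $+1$, and $1$ at the others. Neighbours in the forest have equal signs. Hence on $V_{2j-1}$ the vector $\tilde y:=\varrho\oslash G^0\tilde z$ equals $(1+\gamma)/(p_{j-1}+\gamma p_j)$ at sign $+1$, and $1$ at sign $-1$. Equations (9) now say exactly that

$$\tilde z=\big(\xi\oslash(G^0)^\top\tilde y\big)^r$$

outside $V_0$. Define $\xi$ on $V_0$ so that this holds there too. These values depend only on $s_0$.

We have $1\le\tilde z\le e^a$ and $e^{-a}\le\tilde y\le1$. By (10), replacing $G^0$ by $G$ multiplies each entry of $G^0\tilde z$ and of $(G^0)^\top\tilde y$ by a factor in $[1,1+\zeta e^a]$. The two changes act on $\theta$ in opposite directions, so $d_{\rm T}(\theta(\tilde z),\tilde z)\le r\zeta e^a$. By (3),

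$$d_{\rm T}(\tilde z,z^\star)\le\kappa\zeta e^a\le\Delta.$$

Let $z^0$ equal $\tilde z$ on $V_0$, and $\sqrt{p_j}$ on $V_{2j}$ for $j\ge1$. Properties 1 and 3 follow. The data $\varrho,\xi,z^0$ depend on the outcome only through $s_0$.

For $i\in V_{2J}$, set $\hat s_i=+1$ if $\log\hat z_i>u_J/2$, and $\hat s_i=-1$ otherwise. Each wrong sign forces $|\log\hat z_i-\log z^\star_i|\ge u_J/2-\Delta$. Since $q\le2J-1$, Lemma 4 and the averaging argument of Section III give property 2. ∎

**Theorem 2.** For all $\kappa,R>0$ and $q\ge0$,

$$E_{\rm T}(q,R)=r^{\lfloor q/2\rfloor}R .$$

More precisely, let $0<\Delta<R$. Every $q$-product algorithm has error at least $r^{\lfloor q/2\rfloor}R-3\Delta$, with probability at least $9/10$, on some instance with $d_{\rm T}(z^0,z^\star)\le R$ and

$$\log N=O\big((q+2)^{10}\,[R/r+\log(2+\kappa/\Delta)]\big).$$

*Proof.* The upper bound is (4). For the lower bound, apply Proposition 2 with $a=2(R-\Delta)/r$, so that the guess is within $R$ of $z^\star$. For $1\le j\le J$, equation (9) gives

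$$p_j^{-1/r}\le p_{j-1}^{-1}+\gamma\le p_{j-1}^{-1}(1+\gamma e^a).$$

Hence $u_j\ge ru_{j-1}-\gamma e^a$, and $u_J\ge r^Ja-J\gamma e^a$. Choose $\gamma$ with $J\gamma e^a\le2\Delta$. The error in property 2 is then at least

$$r^{J-1}(R-\Delta)-2\Delta\ge r^{\lfloor q/2\rfloor}R-3\Delta.$$

Letting $\Delta\downarrow0$ gives the equality. ∎

### D. Convergence in Total Variation

The errors forced above occur at points of very small mass, so they leave room for acceleration in an averaged norm. The same forest shows how much. Put

$$\lambda:=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},\qquad\text{so that}\qquad\frac{(1-\lambda)^2}{\lambda}=\frac4\kappa .$$

The upper bound below is classical Chebyshev extrapolation [7]. We include its proof because we need it uniformly over all instances.

**Theorem 3.** For all $\kappa,R>0$ there is $c=c(\kappa,R)>0$ such that $E_1(q,R)\ge c\,\lambda^{q/2}/(q+1)$ for every $q\ge0$. Moreover,

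$$\lim_{q\to\infty}E_1(q,R)^{2/q}=\lambda .$$

*Proof.* *Lower bound.* Take $\gamma=1$ and $a=\min\{R,1-\lambda\}$, with $J,L$ as in Proposition 2. Put $v_j=a(\lambda^j-\lambda^L)$ for $0\le j\le L$. We claim that $\log\Phi_j(e^v)\ge v_j$ for $j\ge1$. This is clear for $j=L$.

For $1\le j<L$, let

$$d=v_{j-1}-v_j=a\lambda^{j-1}(1-\lambda)\le(1-\lambda)^2,$$

so that $v_j-v_{j+1}=\lambda d$. Since $v_0\le a$ and $1/(1+e^d)=\frac12-\frac12\tanh\frac d2$, we have

$$\log\Phi_j(e^v)\ge rv_j-r\log(1-x),\qquad x:=\tfrac12\tanh\tfrac d2-\tfrac12\tanh\tfrac{\lambda d}2 .$$

Put $y=(1-\lambda)d/4=a\lambda^j/\kappa\le1$. The bounds $s-s^3/3\le\tanh s\le s$, valid for $s\geq 0$, give

$$x\ge y-d^3/48\ge y-y^2/3\ge1-e^{-y}.$$

So $\log\Phi_j(e^v)\ge rv_j+ry=rv_j+(1-r)a\lambda^j\ge v_j$, as claimed.

Iterating the order-preserving map $\Phi$ from $e^v$ yields $u_J\ge v_J=a(1-\lambda)\lambda^J$. Apply Proposition 2 with $\Delta=v_J/4$. The guess is within $a/2+a/4\le R$ of $z^\star$.

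Since $\Delta\le u_J\le r\le\kappa$, property 3 gives $\varrho^+_i\ge e^{-2}/(LN_{2J})$ on $V_{2J}$. Each index in property 2 satisfies $|\log(\hat\varrho_i/\varrho_i^+)|\ge\Delta/\kappa$, and hence $|\hat\varrho_i-\varrho^+_i|\ge\varrho_i^+\Delta/(2\kappa)$. With probability at least $9/10$, therefore,

$$\|\hat\varrho-\varrho^+\|_1\ge\frac{a(1-\lambda)\lambda^J}{32e^2\kappa L}.$$

*Upper bound.* Let $\Theta(u)=\log\theta(e^u)$ and $u^\star=\log z^\star$. The Jacobian of $\Theta$ is $rA(u)$, where

$$A(u)=\mathrm{diag}(M^\top\mathbf 1)^{-1}M^\top\mathrm{diag}(\varrho)^{-1}M,\qquad M_{ij}=\frac{\varrho_i\Gamma_{ij}e^{u_j}}{(\Gamma e^u)_i}.$$

The matrix $A^\star=A(u^\star)$ is stochastic. It is also self-adjoint and positive semidefinite on $\ell_2(\varrho^+)$, whose norm we denote by $\|\cdot\|$.

Suppose that $\|u-u^\star\|_\infty\le\rho$. Each entry of $M$ is then within a factor $e^{2\rho}$ of its value at $u^\star$. So $|A(u)-A^\star|\le(e^{6\rho}-1)A^\star$ entrywise, and $\|A(u)-A^\star\|\le e^{6\rho}-1$. By (3), the iterates $\Theta^j(u)$ stay in the same ball. Integrating the Jacobian along segments gives

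$$\big\|\Theta^j(u)-u^\star-(rA^\star)^j(u-u^\star)\big\|\le(e^{6\rho j}-1)\|u-u^\star\|.\tag{11}$$

Fix $k\geq1$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and write

$$\frac{\mathrm{Ch}_k(2x/r-1)}{\mathrm{Ch}_k(2/r-1)}=\sum_{j=0}^kc_jx^j.$$

The coefficients sum to $1$. Since $2/r-1=(\lambda+\lambda^{-1})/2$, this polynomial is at most $2\lambda^k$ in modulus on $[0,r]$. By (11), for a small $\rho=\rho(k,\kappa)$ the map $\Psi=\sum_jc_j\Theta^j$ satisfies

$$\|\Psi(u)-u^\star\|\le3\lambda^k\|u-u^\star\|\qquad\text{whenever }\|u-u^\star\|_\infty\le\rho .$$

First run ProxRecur until (3) guarantees $\|\bar u-u^\star\|_\infty\le\rho/2$. The number of products this takes depends only on $k,\kappa,R$. Then repeatedly apply $\Psi$ and clip each coordinate to the box $\|u-\bar u\|_\infty\le\rho/2$. This box contains $u^\star$ and lies in the ball above, so clipping does not increase the error.

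Each cycle uses $2k$ products and multiplies the error by at most $3\lambda^k$. In the box,

$$\|\xi\odot e^{-u/\kappa}-\varrho^+\|_1\le\kappa^{-1}e^{\rho/\kappa}\|u-u^\star\|.$$

Hence $\limsup_qE_1(q,R)^{2/q}\le3^{1/k}\lambda$. Let $k\to\infty$. ∎

## V. Numerical Illustration

By Theorems 2 and 3, the optimal number of products per decimal digit of accuracy is asymptotically $2\log10/\log(1/r)$ in the Thompson metric and $2\log10/\log(1/\lambda)$ in total variation. The table evaluates these formulas, which are worst-case values over all cloud sizes and dimensions. Its first row uses the parameters $h=10^{-3}$, $\beta=1$, $\epsilon=5\times10^{-2}$ of the simulations in [1].

| $\kappa$ | Thompson metric | Total variation |
|---|---|---|
| $0.02$ | $1.2$ | $0.87$ |
| $1$ | $6.6$ | $2.6$ |
| $10^2$ | $4.6\times10^2$ | $23$ |
| $10^4$ | $4.6\times10^4$ | $2.3\times10^2$ |

The fast convergence reported in [1] agrees with the first row. As the regularization decreases, the Thompson cost grows linearly in $\kappa$ for every algorithm in our model.

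## VI. Conclusions

As a Thompson-metric guarantee valid for all point clouds, the contraction factor of the proximal recursion cannot be improved by any randomized algorithm based on kernel products. Clouds of polynomial size show this up to an additive term of order $\kappa\log N$, and exponentially large clouds remove that term. In total variation, the best asymptotic factor that is uniform in the cloud size is the Chebyshev factor. A better guarantee must therefore use more information than kernel products, or depend on further features of the instance, such as its size, its dimension or the range of its weights. We do not know whether order $\kappa$ products are needed for clouds of polynomial size with uniform weights.
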